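# NONPARAMETRIC REGRESSION WITH CURRENT STATUS DATA: ORACLE VARIANCE WITHOUT SMOOTHNESS OF THE ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A failure time $g(X)+\epsilon$ is seen only through its current status at a random examination time. The error is independent of the covariate and the examination time, and its distribution $F$ is unknown. We construct an estimator of $g(x)-g(x_0)$ which, centered at a kernel average and studentized, is asymptotically normal for every nondegenerate $F$. We assume local Hölder smoothness of $g$, weak continuity and overlap conditions on the design, and a bandwidth that oversmooths by at most a logarithmic factor. The variance is asymptotically no larger than that of local likelihood with $F$ known. It never exceeds the variance of the rank estimator of Honda (2004), and it can be smaller by an arbitrarily large factor. With a bounded design density and finite information, the estimator attains the convolution bound. We also study the faster rates allowed by irregular errors, when the design density is bounded above and is bounded below on a range containing the irregularities. If the smoothness $s$ of $g$ is at most the dimension $d$, a second estimator attains the uniform rate that is minimax for known $F$. If $s>d$, no estimator does so uniformly in $F$.

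*Key words and phrases:* Current status data, binary choice, nonparametric regression, unknown link function, asymptotic normality, oracle efficiency, balancing weights, bandwidth selection, minimax rate.

## 1. Introduction

In a current status study every subject is inspected once, and the record shows only whether failure has occurred by then. We consider the model

$$\tilde Y=g(X)+\epsilon,\qquad Y=I\{\tilde Y\le C\}. \tag{1.1}$$

The data are $n$ copies of $(Y,C,X)$, where $X\in R^d$ is a covariate and $C$ is the examination time. The failure time $\tilde Y$ is never seen. Both $g$ and the distribution function $F$ of $\epsilon$ are unknown. The following assumption is always in force.

**A1.** The $(X_i,C_i,\epsilon_i)$ are i.i.d., and $\epsilon_i$ is independent of $(X_i,C_i)$.

Thus $\mathrm P(Y=1\mid X,C)=F(C-g(X))$. A constant can be moved from $g$ to $\epsilon$, so the object of interest is a difference $\theta=g(x)-g(x_0)$.

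Honda (2004) estimated $\theta$ for $d=1$ by localizing the maximum rank correlation estimator of Han (1987). His main result, Theorem 3.1, is asymptotic normality at the rate $(nh)^{-1/2}$, where $h$ is the bandwidth. He assumed that $g$ is twice continuously differentiable, that $F$ has a bounded continuous density, that the conditional density of $C$ has a Lipschitz derivative, and that the ranges of $C-g(X)$ at $x_0$ and $x$ overlap. He noted that the rank method is not efficient, and he left the choice of $h$ open.

Econometricians know (1.1) as a binary choice model. Klein and Spady (1993) gave an efficient estimator for parametric $g$. For nonparametric $g$, see Matzkin (1992), Lewbel *et al.* (2011) and Yan (2024). Horowitz (2001) and Jacho-Chávez *et al.* (2010) obtained normal limits in additive models with an unknown link by integrating estimated derivatives. The closest efficiency result is that of Horowitz and Mammen (2011). Their estimator of an additive component behaves as if the link were known, provided the link has a sufficiently smooth second derivative.

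On the statistical side, Li and Zhang (1998) and Groeneboom and Hendrickx (2018) treated efficiency for linear $g$. Plancade (2011) and Wu and Zhou (2026) gave rates for a smooth conditional distribution function of $\tilde Y$. With fully observed responses, Young *et al.* (2026) adapt local polynomials to the error law, and Compton and Valiant (2025) study when a location estimator can attain the two-point testing rate of an unknown law.

Our main result is Theorem 3.1. It gives a studentized normal limit whose variance is asymptotically at most the oracle variance, that is, the variance of local likelihood with $F$ known. Any nondegenerate $F$ is allowed, including discrete and singular ones, as are any dimension and any Hölder order. The design density needs only a weak form of continuity. Direct overlap between $x_0$ and $x$ may be replaced by a chain of overlaps, at no cost in variance. These conditions follow from Honda's, except that we exclude bandwidths that oversmooth by more than a logarithmic factor. With a bounded design density and finite information, we also prove that the variance is optimal (Theorem 3.2). In that case we give an automatic bandwidth for twice continuously differentiable $g$ with a nonzero leading bias (Corollary 3.1).

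When the information is infinite, the oracle variance is zero and the rate itself is in question. Under a design density bounded from below, Theorem 2.1 bounds the uniform error of a second estimator in terms of the irregularity of $F$. Theorem 4.1 gives lower bounds. They match up to constants in one regime and up to a power of $\log n$ in the other.

Both estimators start from one test. A *comparison* consists of two non-overlapping cubes $A,B\subset R^d$, polynomials $P,Q$, a width $\eta>0$, an integer $r\ge1$, and a weight function $w:R\to[0,7]$ with bounded support. For each integer $j$ with $w(j\eta)>0$, we pair the first $r$ observations $i$ with the first $r$ observations $i'$ such that

$$X_i\in A,\quad C_i-P(X_i)\in[(j-1)\eta,j\eta),\qquad X_{i'}\in B,\quad C_{i'}-Q(X_{i'})\in[j\eta,(j+1)\eta). \tag{1.2}$$

Summing over all pairs, put

$$\Gamma=\sum w(j\eta)(Y_i-Y_{i'}),\qquad W=\sum w(j\eta)^2(Y_i-Y_{i'})^2 .$$

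Given $\lambda>0$, the comparison is *significant* if all the pairs are available and $\Gamma>\sqrt{2\lambda W}$. A significant comparison imposes on a candidate $\tilde g$ the constraint

$$\sup_A(P-\tilde g)\ge\inf_B(Q-\tilde g). \tag{1.3}$$

Only finitely many constraints will be possible. We choose among the functions satisfying them by a fixed rule, so the choices are measurable.

*Remark 1.1.* Several ingredients are borrowed. A comparison is a weighted form of the test of McNemar (1947), and like Han's criterion it counts discordant pairs. Choosing a regular function that passes many local tests follows Davies and Kovac (2001) and Dümbgen and Johns (2004). In Section 3 we minimize a variance under balance constraints, as Zubizarreta (2015) does for missing data. We also use a window wider than the kernel window, an idea related to the outrigger of Young *et al.* (2026).

We write $\operatorname{osc}_De=\sup_De-\inf_De$ and call the integer powers of 2 dyadic. The letters $M,M_i$ denote positive constants, and $M$ may change from line to line. Section 2 treats rates, Section 3 the limit distribution, and Section 4 lower bounds. The lemmas are proved in Section 5.

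## 2. Consistency and rates of convergence

In this section $X\in[0,1]^d$, and osc refers to this cube. Fix an integer $\ell\ge0$ and $L>0$. Let $\mathcal G(s,L)$ consist of the measurable functions bounded by $L$ which, on every subcube of side $h$, are within $Lh^s$ of a polynomial of degree at most $\ell$. For $s\le\ell+1$ it contains a Hölder ball of order $s$.

**A2.** $g\in\mathcal G(s,L)$ for some $s\in(0,\ell+1]$.

**A3.** $(X,C)$ has a density $p$ with $p(z,g(z)+u)\ge p_0>0$ for all $z$ and all $|u|\le2$. Moreover $F(1)-F(-1)\ge\kappa>0$.

To measure the irregularity of $F$, we use the metric

$$\rho(y,y')=\max\{|\sqrt y-\sqrt{y'}|,\ |\sqrt{1-y}-\sqrt{1-y'}|\}.$$

It satisfies $|y-y'|/2\le\rho(y,y')\le|y-y'|^{1/2}$. Call $\rho(F(u),F(u'))$ the *rise* of the interval $[u,u']$. Let $S_F(b,\tau)$ be the supremum of the sum of squared rises over finite families of non-overlapping subintervals of $[-1,1]$, each of length at most $b$ and rise at least $\tau$. Put $S_F(b)=S_F(b,0)$. The rises in such a family add up to at most 2. This fact and the Cauchy–Schwarz inequality give

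$$S_F(b,\tau)\ge S_F(b)-2\tau,\qquad \kappa^2b/12\le S_F(b)\le1\qquad(0<b\le1). \tag{2.1}$$

The estimator uses $\ell$ and $L$, but not $s$, $F$ or $p$. Let $T=\lceil\log_2\log n\rceil$. For each $t=1,\dots,T$, reserve two blocks of $n_t=\lfloor n2^{-t-1}\rfloor$ observations, all blocks being disjoint. Start from $\hat g_{T+1}=0$ and run the stages $t=T,\dots,1$ as follows.

The first block supplies weight functions. For dyadic $\beta\in[1/n,1]$, let $N_k$ and $\bar Y_k$ be the number and the mean response of its observations with $C-\hat g_{t+1}(X)\in[k\beta,(k+1)\beta)$. Put

$$\hat G_k^\pm=\sqrt{\bar Y_k}\pm\sqrt{\lambda/N_k},\qquad w_k=\bigl(1-\hat G^+_{k-2}/\hat G^-_{k+2}\bigr)_+,$$

with $w_k=0$ if a bin is empty or the denominator is not positive. For all these $\beta$ and all $|k_1|,|k_2|\le n^2$, list the function

$$w(u)=\sum_{k=k_1}^{k_2}w_kI\{(k-3)\beta\le u<(k+4)\beta\}. \tag{2.2}$$

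List also its mirror version, in which $1-\bar Y_k$ replaces $\bar Y_k$ and the indices $k-2$ and $k+2$ are interchanged. Finally list $I\{-1\le u<1\}$.

On the second block, carry out every comparison with a listed weight function, two distinct dyadic cubes of equal side at least $1/n$, a dyadic $\eta\in[1/n,1]$, and $r\le n$. The polynomials have degree at most $\ell$ and, after rescaling their cube to $[0,1]^d$, coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. There are at most $n^{M_0}$ comparisons, where $M_0=M_0(d,\ell)\ge1$, and we take $\lambda=(M_0+2)\log n$.

Let $s'\in(0,\ell+1]$ be the largest multiple of $1/\lceil\log n\rceil$ such that some member of $\mathcal G(s',L)$ satisfies all the imposed constraints. Take such a member as $\hat g_t$, or 0 if there is none. The estimator is $\hat g=\hat g_1$. Write $\nu_n=(\log n)/n$.

**THEOREM 2.1.** *Assume A1–3. There are $M$ and $n_0$, depending only on $d,\ell,s,L,p_0,\kappa$, with the following property. If $n\ge n_0$ and*

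$$0<\delta\le b\le(\log n)^{-2},\qquad \delta^{2+d/s}\,S_F\bigl(b,\sqrt{\nu_n/b}\bigr)\ge\nu_nb, \tag{2.3}$$

*then $\mathrm P\{\operatorname{osc}(\hat g-g)>M\delta\}\le1/n$.*

For $0\le\gamma\le1$, let $\mathcal F_\gamma$ be the set of $F$ with $S_F(b)\ge\kappa b^\gamma$ for all $0<b\le1$. Its members satisfy $F(1)-F(-1)\ge\kappa$. Define

$$\delta_n(F)=\inf\{t>0:\ t^{1+d/s}S_F(t)\ge\nu_n\},\qquad
\alpha=\begin{cases}\dfrac{s}{(1+\gamma)s+d},&\gamma\le d/s,\\[2ex] \dfrac{s(2+\gamma)}{(2s+d)(1+2\gamma)},&\gamma>d/s.\end{cases}$$

**COROLLARY 2.1.** *Assume A1–3.*

(i) *If $s\le d$, the conclusion of Theorem 2.1 holds with $\delta=\delta_n(F)$.*

(ii) *If $F\in\mathcal F_\gamma$, it holds with $\delta=\nu_n^\alpha$, for all $s$ and $d$.*

*Remark 2.1.* Condition (2.3) can give more than the corollary. For the Weibull law $F(u)=1-\exp(-u^\gamma)$, $u\ge0$, with $0<\gamma<1$, the single interval $[0,b]$ gives the rate $\nu_n^{s/((1+\gamma)s+d)}$ for all $s$ and $d$. An atom in $(-1,1]$ gives $\nu_n^{s/(s+d)}$, the rate familiar from boundary estimation (Korostelev and Tsybakov (1993)).

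The proof uses two lemmas, which do not require A2 or A3.

**LEMMA 2.1.** *Fix a comparison and condition on all $(X_i,C_i)$.*

(i) *If $g$ violates (1.3), the comparison is significant with probability at most $\exp(-\lambda)$.*

(ii) *Suppose that all pairs are available and that, for some $c$,*

$$|P-g-c-3\eta|\le\eta\ \text{ on }A,\qquad |Q-g-c+2\eta|\le\eta\ \text{ on }B. \tag{2.4}$$

*With $F_j=F(c+j\eta)$, put*

$$\mu=\sum_jw(j\eta)(F_{j+1}-F_j),\qquad v=\sum_jw(j\eta)^2F_j(1-F_{j+1}).$$

*There is an absolute constant $M_1$ such that, if $v\le H\mu$ and $r\mu\ge M_1H\lambda$ for some $H\ge1$, the comparison is significant with probability at least $1-2\exp(-\lambda)$.*

Under (2.4), the sets in (1.2) lie in $\{|C-g(X)-c-j\eta|\le4\eta\}$, and (1.3) implies

$$\inf_A(\tilde g-g)\le\sup_B(\tilde g-g)+7\eta. \tag{2.5}$$

**LEMMA 2.2.** *There is a dyadic integer $k_0=k_0(d,\ell)$ with the following property. Let $D$ be a finite union of cubes, on each of which a function $e$ is within $a$ of a polynomial of degree at most $\ell$. Cut each cube into $k^d$ equal subcubes, where $k\ge k_0$. If $\Delta\ge0$ and $\inf_Ae\le\sup_Be+\Delta$ for all subcubes $A,B$, then $\operatorname{osc}_De\le4\Delta+6a$.*

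**PROOF OF THEOREM 2.1.** Put $E_t=\operatorname{osc}(\hat g_t-g)$. At each stage we condition on the blocks already used and discard events of probability at most $Mn^{-2}$. Their total probability is at most $1/n$ for large $n$.

*Step 1.* We show that one good weight function suffices. Let $w$ be listed at stage $t$, let $|c|\le2L$, and suppose $c+\operatorname{supp}w\subset[-3/2,3/2]$. Let $\eta$ be dyadic and smaller than a suitable constant. We claim that, for a large enough $M_2$ and any $H\ge1$,

$$v\le H\mu\quad\text{and}\quad n_t\eta^{1+d/s}\mu\ge M_2H\log n\qquad\Longrightarrow\qquad E_t\le M\eta. \tag{2.6}$$

Let $h$ be the largest dyadic number with $Lh^s\le\eta/2$. Since $\mu\le7$, we have $n_th^d\eta\ge(M_2/M)\log n$. In particular $h\ge1/n$ and $\eta\ge\nu_n$. Rounding coefficients costs $O(1/n)$, so every dyadic cube of side $h$ has admissible polynomials $P$ and $Q$ satisfying (2.4).

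The corresponding $O(n)$ sets in (1.2) each have probability at least $p_0h^d\eta$. By Chernoff's bound, they all contain at least $r=\lfloor p_0n_th^d\eta/2\rfloor$ observations. By Lemma 2.1(ii), the comparisons for all pairs of distinct cubes are then significant.

By Lemma 2.1(i), $g$ satisfies every imposed constraint. Hence $s'\ge s-1/\log n$, and on each dyadic cube of side $k_0h$ the function $\hat g_t-g$ is within $4L(k_0h)^s\le M\eta$ of a polynomial. Now (2.5) and Lemma 2.2 prove (2.6).

Apply this to $w=I\{-1\le u<1\}$ with $c=0$. Here $\mu\ge\kappa$, and we may take $H=2/(\kappa\eta)$. For every $t$ and large $n$ we obtain

$$E_t\le M(2^t\nu_n)^{s/(2s+d)}\le(\log n)^{-2}. \tag{2.7}$$

*Step 2.* We find a better weight function when $t<T$. Put $\tau=\sqrt{\nu_n/b}/16$ and $S=S_F(b,16\tau)$. Since $0<S\le1$ and $\delta\le b$, (2.3) gives $b\ge\delta\ge\nu_n$.

Let $\beta$ be the smallest dyadic number that is at least $\max(E_{t+1},M_32^tb)$, where $M_3$ is large. By (2.3) and (2.7), $\beta=O(1/\log n)$. Put $c=(\hat g_{t+1}-g)(0)$ and

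$$G_k=\sqrt{F(c+k\beta)},\qquad \Delta_k=G_{k+1}-G_k,\qquad D_k=G_{k+4}-G_{k-3}.$$

Let $k_1,\dots,k_2$ be the indices for which $c+[k\beta,(k+1)\beta]$ meets $[-1,1]$.

Let $\pi_k$ be the mean of $\bar Y_k$ given the design. Since $|\hat g_{t+1}-g-c|\le\beta$, monotonicity gives $G_{k-1}\le\sqrt{\pi_k}\le G_{k+2}$. For $k_1-2\le k\le k_2+2$, Chernoff's bound gives $N_k\ge p_0n_t\beta/2$, and hence $\sqrt{\lambda/N_k}\le\tau$ if $M_3$ is large.

Theorem 1 of Hoeffding (1963) bounds either tail of $\bar Y_k$ at $y$ by $\exp\{-N_k\mathrm{kl}(y,\pi_k)\}$, where kl is the Kullback–Leibler divergence between Bernoulli laws. As $\mathrm{kl}\ge\rho^2$, we may assume $\rho(\bar Y_k,\pi_k)\le\sqrt{\lambda/N_k}$ for these $k$. For $k_1\le k\le k_2$ it follows that

$$G_{k-3}\le\hat G^+_{k-2}\le G_k+2\tau,\qquad G_{k+1}-2\tau\le\hat G^-_{k+2}\le G_{k+4},$$

and therefore

$$(\Delta_k-4\tau)_+\le w_kG_{k+4}\le D_k. \tag{2.8}$$

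For the function (2.2) and any dyadic $\eta\le\beta$, telescoping and (2.8) give

$$\mu=\sum_kw_k(G_{k+4}^2-G_{k-3}^2)\ge\sum_kw_kG_{k+4}D_k\ge\sum_k\Delta_k(\Delta_k-4\tau)_+ .$$

At most seven terms of (2.2) are nonzero at any point, so

$$v\le49(\beta/\eta)\sum_kw_k^2G_{k+4}^2\le49(\beta/\eta)\mu .$$

Take a family of intervals from the definition of $S$ whose squared rises sum to at least $S/2$. The grid $c+\beta\mathbb Z$ cuts each interval into at most two pieces. On one piece, either $\sqrt F$ or $\sqrt{1-F}$ changes by at least half the rise.

Suppose the intervals of the first kind carry at least half of the sum. The bins containing their chosen pieces have $\Delta_k\ge8\tau$, and $\sum\Delta_k^2\ge S/16$ over these bins. Thus $\mu\ge S/32$. Otherwise the mirror weight function gives the same bounds on $\mu$ and $v$, by the same argument with the factor $1-F_{j+1}$ in $v$.

*Step 3.* Let $\eta$ be the smallest dyadic number that is at least $M_4\delta(2^t\beta/b)^{1/2}$, where $M_4\ge1$. If $M_3\ge M_4^2$, then $\delta\le\eta\le\beta$. With $H=49\beta/\eta$, (2.3) gives

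$$n_t\eta^{1+d/s}\mu/H\ge M_4^2(\log n)/6272 .$$

Choose $M_4$ so that (2.6) applies, and then choose $M_3$. We obtain $E_t\le M\delta(2^t\beta/b)^{1/2}$.

Put $y_t=\max\{1,E_t/(2^t\delta)\}$. The definition of $\beta$ and $\delta\le b$ give $y_t\le My_{t+1}^{1/2}$. Also $y_T\le1/\delta\le n$. Hence

$$y_1\le M^2n^{2^{1-T}}\le M^2\exp(2),$$

which proves the theorem. □

**PROOF OF COROLLARY 2.1.** (i) Put $t=2\delta_n(F)$. Then $t^{1+d/s}S_F(t)\ge\nu_n$, and $t\le M\nu_n^{s/(2s+d)}$ by (2.1). Take $\delta=b=192t/\kappa^2$. Since $t^{d/s}\le t$, (2.1) gives $\nu_n/b\le S_F(t)^2/16$. Hence $S_F(b,\sqrt{\nu_n/b})\ge S_F(t)/2$, and (2.3) holds.

(ii) Put $b_0=\max\{\nu_n^{1/(1+2\gamma)},\nu_n^{s/((1+\gamma)s+d)}\}$ and $\delta_0=\nu_n^\alpha$. Then

$$\delta_0\le b_0,\qquad \delta_0^{2+d/s}b_0^{\gamma-1}=\nu_n,\qquad \nu_n/b_0\le b_0^{2\gamma}.$$

Multiply $\delta_0$ and $b_0$ by the same large constant to get $\delta$ and $b$. By (2.1), $S_F(b,\sqrt{\nu_n/b})\ge\kappa b^\gamma/2$, and (2.3) holds. □

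*Remark 2.2.* If $F$ is known, take $c=0$ and $w_k=1-G_k/G_{k+1}$, with $w_k=0$ when $G_{k+1}=0$. Then (2.8) holds with $\tau=0$, and no preliminary estimate is needed. A single stage with $\delta=b=2\delta_n(F)$ therefore attains the rate $\delta_n(F)$ for all $s$ and $d$.

## 3. Asymptotic normality and efficiency

We now drop A2 and A3 and make only local assumptions. Fix distinct points $x_0,x_1,\dots,x_J=x$ in $R^d$. The case $J=1$, with no intermediate points, is that of Honda (2004).

**A4.** Near each $x_a$, the function $g$ is Hölder of order $s>0$. That is, its derivatives of order $\ell=\lceil s\rceil-1$ are Hölder continuous with exponent $s-\ell$.

**A5.** For $X$ near each $x_a$, the pair $(X,C)$ has a density $p$. It is continuous at $(x_a,c)$ for all $c$ outside a closed Lebesgue null set $\mathcal N$.

Put $q_a(u)=p(x_a,g(x_a)+u)$, and define the open set $O_a=\{u:q_a(u)>0,\ g(x_a)+u\notin\mathcal N\}$.

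**A6.** $\mathrm P(\epsilon\in O_{a-1}\cap O_a)>0$ for $a=1,\dots,J$, and $\epsilon$ is not almost surely constant.

If $F$ has a density $f$ on $O_a$, define, with $0/0=0$,

$$\mathcal I_a=\int_{O_a}\frac{f^2q_a}{F(1-F)}\,du\in(0,\infty].$$

Otherwise put $\mathcal I_a=\infty$. The last assumption is used only where we say so.

**A7.** $p(z,c)$ is bounded for $z$ near each $x_a$, and $F$ has a density with $\int_Rf^2/\{F(1-F)\}\,du<\infty$.

Let $K$ be a bounded kernel with compact support and $\int K=1$, whose moments of orders $1,\dots,\ell$ vanish. Put

$$\theta_h=\int K(t)\{g(x+ht)-g(x_0+ht)\}\,dt,\qquad V=\Bigl(\frac1{\mathcal I_0}+\frac1{\mathcal I_J}\Bigr)\int K^2 .$$

Then $\theta_h-\theta=O(h^s)$. In the smooth case, $V$ is the asymptotic variance of local likelihood with the true link $F$ and equivalent kernel $K$ (Fan *et al.* (1995)). We assume

$$m=nh^d\to\infty,\qquad \sqrt m\,h^s=O(\log m). \tag{3.1}$$

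This covers the optimal order $h\asymp n^{-1/(2s+d)}$ and all smaller bandwidths with $nh^d\to\infty$. Define

$$\Lambda=\lceil\log m\rceil,\quad k=\lceil m^{1/(4d+4)}\rceil,\quad \eta_0=\frac{\Lambda^{s+2}}{\sqrt m},\quad \eta=\frac1{k\sqrt m},\quad \bar N=mk^{-d}\eta\sim m^{1/4}.$$

Let $R_a$ be the cube of side $\Lambda h$ centered at $x_a$. Cut it into $\Lambda^d$ cubes of side $h$, and cut each of these into $k^d$ equal *boxes*. Split the data into two subsamples of size $\lfloor n/\Lambda\rfloor$ and a main sample containing the rest.

*The pilot.* On the first subsample, carry out all comparisons between the cubes of side $h$, with width $\eta_0$ and $r\le m$. The polynomials have degree at most $\ell$ and rescaled coefficients in $m^{-1}\mathbb Z\cap[-m,m]$. The weight functions are the indicators of intervals $[u,u')$ with $u,u'\in\eta_0\mathbb Z\cap[-m,m]$. There are at most $m^{M_0}$ comparisons, with $M_0=M_0(d,\ell,J)$, and we take $\lambda=(M_0+1)\log m$.

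Choose a function $\tilde g$ that is a polynomial of degree at most $\ell$ on each $R_a$, has $\tilde g(x_0)=0$, and satisfies every imposed constraint (1.3) with $\eta_0$ added to its left side.

*The cells.* Put $U_j=[j\eta,(j+1)\eta)$. For a box $A$, the cell $(A,j)$ is the set $\{X\in A,\ C-\tilde g(X)\in U_j\}$. Let $N_{Aj}$ and $\bar Y_{Aj}$ be its count and mean response in the main sample, and let $N'_{Aj}$ and $\bar Y'_{Aj}$ be those in the second subsample. The cell is *usable* if

$$U_j\subset[-\Lambda,\Lambda],\qquad \bar N/\Lambda\le N_{Aj}\le\Lambda\bar N,\qquad N'_{Aj}\ge\bar N/\Lambda^2 .$$

For $u\in U_j$ write $N_A(u)=N_{Aj}$ and $\hat F_A(u)=\bar Y'_{Aj}$. Sums and integrals involving these quantities run over usable cells.

*The weights.* Let

$$K_A=h^{-d}\int_A\Bigl\{K\Bigl(\frac{z-x}h\Bigr)-K\Bigl(\frac{z-x_0}h\Bigr)\Bigr\}dz .$$

Consider families $\psi=(\psi_A)$ of continuous functions, one for each box and linear on every $U_j$, such that

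(a) $\psi_A=0$ on $U_j$ unless $(A,j)$ is usable, and $|\psi_A|,|\psi_A'|\le\Lambda k^{-d}$;

(b) $\sum_A\psi_A\equiv0$;

(c) $|K_A+\int\psi_A'\hat F_A\,du|\le k^{-d}m^{-1/9}$ for every $A$.

Among them choose, by a measurable rule, one that minimizes

$$\hat\sigma^2(\psi)=m\sum_{A,j}\Bigl(\int_{U_j}\psi_A\Bigr)^2\,\frac{\bar Y'_{Aj}(1-\bar Y'_{Aj})}{N_{Aj}}. \tag{3.2}$$

This is a finite convex quadratic program. Write $\hat\sigma^2$ for its minimum, and define

$$\hat\theta=\tilde g(x)-\tilde g(x_0)-\sum_{A,j}\bar Y_{Aj}\int_{U_j}\psi_A . \tag{3.3}$$

If the pilot or the weights do not exist, put $\hat\theta=0$ and $\hat\sigma=1$. Condition (b) cancels the unknown $F$ from the leading term of the sum, and (c) makes the sum estimate the error of the pilot.

**THEOREM 3.1.** *Assume A1, A4–6 and (3.1). Then*

$$\frac{\sqrt{nh^d}\,(\hat\theta-\theta_h)}{\hat\sigma}\xrightarrow{D}\mathrm N(0,1),\qquad \hat\sigma^2\le V+\mathrm o_{\mathrm p}(1).$$

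*If A7 also holds, then $\hat\sigma^2\to V>0$ in probability, and so $\sqrt{nh^d}\,(\hat\theta-\theta_h)\xrightarrow{D}\mathrm N(0,V)$.*

*Remark 3.1.* The assumptions of Honda (2004) imply A4–6 with $d=J=1$ and $s=2$. Differentiating the expressions in his (2.24) and (2.28) shows that his estimator has the same leading bias as ours, and that its variance in his Theorem 3.1 is

$$V_H=\int K^2\ \cdot\ \frac{\int F(1-F)\,q_0q_1(q_0+q_1)\,du}{(\int fq_0q_1\,du)^2}.$$

Apply the Cauchy–Schwarz inequality to each of the two terms in the numerator. This gives

$$V_H\ \ge\ \int K^2\ \sum_{a=0,1}\Bigl(\int_{O_0\cap O_1}\frac{f^2q_a}{F(1-F)}\,du\Bigr)^{-1}\ \ge\ V .$$

If smooth, compactly supported $q_0$ and $q_1$ are moved apart so that their overlap shrinks to a point, then $V_H\to\infty$ while $V$ stays bounded.

**LEMMA 3.1.** *The infimum of $\int\chi^2F(1-F)/q_a\,du$ over Lipschitz functions $\chi$ with compact support in $O_a$ and $\int\chi\,dF=1$ is at most $1/\mathcal I_a$.*

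**PROOF OF THEOREM 3.1.** We may assume $g(x_0)=0$. We work on events whose probability tends to one, and $\tilde O(y)$ means $O(\Lambda^My)$ for some fixed $M$.

*Step 1. The pilot.* Let $\Pi_a$ be the Taylor polynomial of $g$ of degree $\ell$ at $x_a$, and put $s_1=\min(s,1)$. By A4 and (3.1), $\Lambda h\to0$ and

$$\sup_{R_a}|g-\Pi_a|=\mathrm o(\eta_0),\qquad \max_{\text{boxes }A\subset R_a}\operatorname{osc}_A(g-\Pi_a)=O(\eta_0k^{-s_1}). \tag{3.4}$$

By Lemma 2.1(i), $g$ satisfies every imposed constraint. The polynomials $\Pi_a$ therefore satisfy the relaxed constraints, and a pilot exists. Put $e=\tilde g-g$.

Fix $a\ge1$. By A6, some bounded open interval of positive $F$-measure has its closure in $O_{a-1}\cap O_a$. Let $w$ be the indicator of the smallest admissible interval containing it, and take $c=0$. Then $\mu\ge1/M$ and $v\le M/\eta_0$.

For cubes in $R_{a-1}\cup R_a$, shifted and rounded Taylor polynomials satisfy (2.4) with width $\eta_0$. By A5 the sets in (1.2) have probability at least $h^d\eta_0/M$, so all pairs are available for some $r\asymp m\eta_0/\Lambda$. Since $r\eta_0\asymp\Lambda^{2s+3}$ and $\lambda=O(\Lambda)$, Lemma 2.1(ii) applies.

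Thus (2.5) holds for all these cubes with $8\eta_0$ in place of $7\eta$. By Lemma 2.2, the oscillation of $e$ on $R_{a-1}\cup R_a$ is $O(\eta_0)$. Following the chain from $x_0$ gives the first of the bounds

$$\sup|e|=O(\eta_0),\qquad \zeta:=\eta+\max_{\text{boxes }A}\operatorname{osc}_Ae=\tilde O(m^{-1/2}k^{-s_1}). \tag{3.5}$$

The second follows from (3.4), because the polynomial $\tilde g-\Pi_a$ is $O(\eta_0)$ on $R_a$ and so oscillates by $O(\eta_0/k)$ on a box.

*Step 2. The cells.* Every success probability in cell $(A,j)$ lies between $F(u-M\eta_0)$ and $F(u+M\eta_0)$, for all $u\in U_j$. We use the identity

$$\int\{F(u+t)-F(u-t)\}\,du=2t, \tag{3.6}$$

which holds for every distribution function. The number of cells with $U_j\subset[-\Lambda,\Lambda]$ is polynomial in $m$. By Hoeffding's inequality, $\bar Y'_{Aj}$ is within $\tilde O(m^{-1/8})$ of its conditional mean in all usable cells. Hence $\max_A\int|\hat F_A-F|\,du=\tilde O(m^{-1/8})$. Integrating by parts, we find, uniformly over families satisfying (a),

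$$\int\psi_A\,dF+\int\psi_A'\hat F_A\,du=\tilde O(k^{-d}m^{-1/8}). \tag{3.7}$$

Let $\mathcal D$ be the $\sigma$-field generated by the two subsamples and the $(X_i,C_i)$ of the main sample. The chosen weights and $\hat\sigma$ are $\mathcal D$-measurable. Let $\sigma^2(\psi)$ be the variance given $\mathcal D$ of $\sqrt m$ times the sum in (3.3). Put

$$\Sigma(\psi)=k^d\sum_A\int\psi_A^2\,F(1-F)\,\frac{\bar N}{N_A}\,du .$$

We have $m\eta=k^d\bar N$ and $\bar N/N_A\le\Lambda$, and there are $\tilde O(k^d)$ boxes. Under (a), replacing $(\int_{U_j}\psi_A)^2$ by $\eta\int_{U_j}\psi_A^2$ therefore changes $\hat\sigma^2(\psi)$ and $\sigma^2(\psi)$ by $\tilde O(\eta)$. Replacing the estimated or true Bernoulli variances by $F(1-F)$ changes them by $\tilde O(m^{-1/8})$, by the bound on $\hat F_A$ and (3.6). Thus, uniformly under (a),

$$\hat\sigma^2(\psi)=\Sigma(\psi)+\tilde O(m^{-1/8}),\qquad \sigma^2(\psi)=\Sigma(\psi)+\tilde O(m^{-1/8}). \tag{3.8}$$

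Finally, A5, (3.5) and Chernoff's bound show that $N_{Aj}/\bar N$ and $\Lambda N'_{Aj}/\bar N$ both equal $q_a(u)+\mathrm o(1)$ for $u\in U_j$. This holds uniformly over $A\subset R_a$ and over $u$ in any fixed compact subset of $O_a$. In particular those cells are usable.

*Step 3. Feasibility and the variance bound.* Fix Lipschitz functions $\chi_0,\dots,\chi_{J+1}$ with compact support and $\int\chi_a\,dF=1$. Take $\chi_0$ supported in $O_0$, $\chi_{J+1}$ in $O_J$, and $\chi_a$ in $O_{a-1}\cap O_a$ for $1\le a\le J$. This is possible by A6.

For $A\subset R_a$, put

$$\psi_A=\psi_A^{(1)}+(\Lambda k)^{-d}(\chi_a-\chi_{a+1}), \tag{3.9}$$

where $\psi^{(1)}_A$ equals $K_A\chi_0$ if $a=0$, $K_A\chi_{J+1}$ if $a=J$, and 0 otherwise. This function is supported in $O_a$, and $\int\psi_A\,dF=K_A$. The $K_A$ sum to $-1$ on $R_0$ and to 1 on $R_J$, so

$$\sum_A\psi_A=\chi_{J+1}-\chi_0+\sum_{a=0}^J(\chi_a-\chi_{a+1})=0 .$$

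Replace each $\psi_A$ by its linear interpolant on $\eta\mathbb Z$. This preserves (b) and changes $\psi_A$ by $O(k^{-d}\eta)$. Since $K_A=O(k^{-d})$, condition (a) holds, and (c) follows from (3.7). So the program is feasible.

The map $\Sigma^{1/2}$ is a seminorm, and the second part of (3.9) has $\Sigma=O(\Lambda^{-d})$. For the first part, the Cauchy–Schwarz inequality gives $k^d\sum_{A\subset R_a}K_A^2\le\int K^2$. By minimality and Step 2,

$$\hat\sigma^2\le\int K^2\,\Bigl\{\int\frac{\chi_0^2F(1-F)}{q_0}\,du+\int\frac{\chi_{J+1}^2F(1-F)}{q_J}\,du\Bigr\}+\mathrm o(1).$$

Lemma 3.1 now gives $\hat\sigma^2\le V+\mathrm o_{\mathrm p}(1)$.

*Step 4. The conditional mean.* From here on $\psi$ is the minimizer. By (c) and (3.7),

$$\Bigl|\int\psi_A\,dF-K_A\Bigr|\le2k^{-d}m^{-1/9}. \tag{3.10}$$

Let $e_A$ be the value of $e$ at the center of $A$. For $u\in U_j$, the mean $\mathrm E(\bar Y_{Aj}\mid\mathcal D)$ lies between $F(u+e_A-\zeta)$ and $F(u+e_A+\zeta)$. By (3.6),

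$$\sum_j\mathrm E(\bar Y_{Aj}\mid\mathcal D)\int_{U_j}\psi_A=\int\psi_A(u)F(u+e_A)\,du+O(\Lambda k^{-d}\zeta).$$

The map $t\mapsto\int\psi_A(u)F(u+t)\,du$ has derivative $\int\psi_A(u-t)\,dF(u)$. Whatever $F$ is, this derivative is Lipschitz with constant $\Lambda k^{-d}$. Hence

$$\int\psi_A(u)F(u+e_A)\,du=\int\psi_AF\,du+e_A\int\psi_A\,dF+O(\Lambda k^{-d}\eta_0^2).$$

Sum over $A$. The first terms cancel by (b). Since $K$ reproduces polynomials of degree $\ell$,

$$\sum_AK_Ae_A=\tilde g(x)-\tilde g(x_0)-\theta_h+O(\zeta).$$

Together with (3.5) and (3.10), this yields

$$\sqrt m\,\{\mathrm E(\hat\theta\mid\mathcal D)-\theta_h\}=\tilde O(k^{-s_1}+m^{-1/9}). \tag{3.11}$$

*Step 5. The normal limit.* We first bound $\Sigma(\psi)$ from below. On $R_J$ the $K_A$ sum to 1, each is $O(k^{-d})$, and $O(k^d)$ of them are nonzero. By (3.10), at least $k^d/M$ boxes therefore have $\int\psi_A\,dF\ge k^{-d}/M$.

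Let $u_-$ and $u_+$ be the quantiles of $F$ of orders $\Lambda^{-2}$ and $1-\Lambda^{-2}$. Since $F$ is nondegenerate, $u_+-u_-$ is bounded away from zero. The complement of $[u_-,u_+]$ contributes at most $2k^{-d}/\Lambda$ to $\int\psi_A\,dF$. For each of the boxes just found, (a) then shows that $\psi_A\ge k^{-d}/M$ on a subinterval of $[u_-,u_+)$ of length $1/(M\Lambda)$. On that subinterval $F(1-F)\ge\Lambda^{-2}/2$ and $\bar N/N_A\ge1/\Lambda$. Hence

$$\Sigma(\psi)\ge\Lambda^{-4}/M .$$

By (3.8), $\hat\sigma/\sigma(\psi)\to1$, and (3.11) is $\mathrm o(\sigma(\psi))$. Given $\mathcal D$, the variable $\sqrt m\{\hat\theta-\mathrm E(\hat\theta\mid\mathcal D)\}$ is a sum of independent centered terms. Each is bounded by

$$\sqrt m\,\eta\Lambda k^{-d}\cdot\Lambda/\bar N=\Lambda^2m^{-1/2}=\mathrm o(\sigma(\psi)).$$

The Berry–Esseen theorem, applied conditionally, gives the normal limit.

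*Step 6. The limit of $\hat\sigma^2$ under A7.* By A5, A7 and Chernoff's bound, $N_A/\bar N\le\bar q_{a,n}$ on all usable cells of $R_a$. Here the $\bar q_{a,n}$ are deterministic, uniformly bounded, and converge to $q_a$ almost everywhere. The Cauchy–Schwarz inequality and dominated convergence give, uniformly over $A\subset R_a$,

$$\Bigl(\int\psi_A\,dF\Bigr)^2\le\{\mathcal I_a+\mathrm o(1)\}\int\psi_A^2F(1-F)\frac{\bar N}{N_A}\,du .$$

The averages of $K$ over a grid of mesh $1/k$ converge to $K$ in $L^2$. With (3.10), this gives $k^d\sum_{A\subset R_a}(\int\psi_A\,dF)^2\to\int K^2$ for $a=0$ and $a=J$. Thus $\Sigma(\psi)\ge V-\mathrm o(1)$, and (3.8) and Step 3 finish the proof. □

Next we show that $V$ cannot be reduced, even when $F$ and $p$ are known. For a pair $\phi=(\phi_0,\phi_J)$ of smooth functions with compact support, put

$$g_{n,\phi}(z)=g(z)+m^{-1/2}\sum_{a\in\{0,J\}}\phi_a\Bigl(\frac{z-x_a}h\Bigr).$$

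Call an estimator $\check\theta$ *regular* if, under $g_{n,\phi}$, the law of $\sqrt m\{\check\theta-\theta_h(g_{n,\phi})\}$ has a limit that does not depend on $\phi$.

**THEOREM 3.2.** *Assume A1, A4–7 and (3.1). Then $\hat\theta$ is regular. The limit law of any regular estimator, including one that uses $F$ and $p$, is the convolution of $\mathrm N(0,V)$ with a probability measure.*

**PROOF OF THEOREM 3.2.** The preceding proof uses the smoothness of $g$ only through (3.4), and the normalization only through $\Pi_0(x_0)=0$. Both hold for $g_{n,\phi}$ with the same $\Pi_a$. So $\hat\theta$ is regular.

By A7, $\Phi=(\sqrt F,\sqrt{1-F})$ is absolutely continuous, and $|\Phi'|^2=f^2/\{4F(1-F)\}$ is integrable. Hence $\|\Phi(\cdot-t)-\Phi+t\Phi'\|_{L^2}=\mathrm o(t)$. Since $p$ is bounded, the root density of one observation has a linear expansion with squared $L^2$ remainder $\mathrm o(h^d/m)=\mathrm o(1/n)$. With $U=C-g(X)$, the score is

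$$\xi_n=-(g_{n,\phi}-g)(X)\,\frac{f(U)\{Y-F(U)\}}{F(U)\{1-F(U)\}}.$$

Dominated convergence gives $n\mathrm E\xi_n^2\to\|\phi\|^2:=\sum_a\mathcal I_a\int\phi_a^2$, and it also gives Lindeberg's condition. As in the proof of Theorem 7.2 of van der Vaart (1998), the log likelihood ratio is $\sum_i\xi_{ni}-\|\phi\|^2/2+\mathrm o_{\mathrm p}(1)$. The experiments are therefore locally asymptotically normal.

In such experiments, the convolution theorem (van der Vaart and Wellner (1996), Theorem 3.11.2) states that every regular limit law has a centered normal factor whose variance is the squared norm of the derivative of the parameter. Here that derivative is $\phi\mapsto\int K(\phi_J-\phi_0)$, and its squared norm is $V$. □

Finally we choose the bandwidth. Let $s=2$, and let $g$ be twice continuously differentiable near $x_0$ and $x$. Then $\theta_h-\theta=h^2\mathcal B+\mathrm o(h^2)$, where

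$$\mathcal B=\tfrac12\int K(t)\,t^T\{g''(x)-g''(x_0)\}t\,dt .$$

If $\mathcal B\ne0$ and $V>0$, the asymptotic mean squared error is minimized by $h=c_0n^{-1/(4+d)}$ with $c_0=\{dV/(4\mathcal B^2)\}^{1/(4+d)}$.

Set aside $n'=\lfloor n/\log n\rfloor$ observations and put $h'=\{(\log n)/n'\}^{1/(4+d)}$. From them compute the estimates $\hat\theta_{h'}$ and $\hat\theta_{2h'}$, and let $\hat V$ be the value of $\hat\sigma^2$ at $h'$. Define

$$\hat{\mathcal B}=\frac{\hat\theta_{2h'}-\hat\theta_{h'}}{3h'^2},\qquad \hat h=\Bigl(\frac{d\,\hat V}{4\hat{\mathcal B}^2n}\Bigr)^{1/(4+d)} .$$

**COROLLARY 3.1.** *Assume A1 and A4–7 with $s=2$. Let $g$ be twice continuously differentiable near $x_0$ and $x$, with $\mathcal B\ne0$. The estimator computed from the remaining observations with bandwidth $\hat h$ satisfies*

$$n^{2/(4+d)}(\hat\theta-\theta)\xrightarrow{D}\mathrm N(c_0^2\mathcal B,\ V/c_0^d).$$

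**PROOF.** The bandwidths $h'$ and $2h'$ satisfy (3.1) for sample size $n'$, and $n'h'^{4+d}\to\infty$. By Theorem 3.1, $\hat{\mathcal B}\to\mathcal B$ and $\hat V\to V$ in probability. Hence $n^{1/(4+d)}\hat h\to c_0$ in probability. Theorem 3.1 gives the stated limit along every deterministic bandwidth sequence with this behavior. Since $\hat h$ is independent of the remaining observations, the result follows by conditioning on $\hat h$. □

## 4. Lower bounds for the rates

We return to the setting of Section 2. Let $(X,C)$ be uniform on $[0,1]^d\times[-L-2,L+2]$, so that the design condition in A3 holds for every $g\in\mathcal G(s,L)$. The proof below uses only that the density is bounded and supported in this set.

Define $\bar S_F$ and $\bar\delta_n(F)$ like $S_F$ and $\delta_n(F)$, but with subintervals of $[-L-3,L+3]$. If $F$ is constant on $[-L-3,-1]$ and on $[1,L+3]$, then $\bar\delta_n(F)=\delta_n(F)$. If $\sqrt F$ and $\sqrt{1-F}$ are Lipschitz there, then $\bar S_F(t)\le2S_F(t)+Mt$, and by (2.1) the two rates have the same order.

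**THEOREM 4.1.** *Let $0<s\le\ell+1$. There is $c>0$ such that the following hold for all large $n$ and every estimator $\check g$.*

(i) *For every $F$ with $F(1)-F(-1)\ge\kappa$, even if $\check g$ uses $F$,*

$$\sup_{g\in\mathcal G(s,L)}\mathrm P\{\operatorname{osc}(\check g-g)\ge c\,\bar\delta_n(F)\}\ge1/4 .$$

(ii) *Let $\kappa\le1/112$. If $\gamma\le d/s$ or $\gamma=1$, then*

$$\sup_{g\in\mathcal G(s,L),\,F\in\mathcal F_\gamma}\mathrm P\{\operatorname{osc}(\check g-g)\ge c\,\nu_n^\alpha\}\ge1/4 .$$

(iii) *Let $\kappa\le1/112$ and $d/s<\gamma<1$. For fixed distinct interior points $x$ and $x_0$,*

$$\sup_{g\in\mathcal G(s,L),\,F\in\mathcal F_\gamma}\mathrm P\{|\check g(x)-\check g(x_0)-\theta|\ge c\,n^{-\alpha}\}\ge1/4 .$$

*Remark 4.1.* Parts (i) and (ii) match Corollary 2.1 up to constants, in (i) whenever $\bar\delta_n(F)\asymp\delta_n(F)$. Part (iii) has the exact exponent but leaves a factor $(\log n)^\alpha$, which we have not removed.

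On $\mathcal F_\gamma$ we have $\delta_n(F)\le M\nu_n^{s/((1+\gamma)s+d)}$. For $d/s<\gamma<1$, this is smaller than $n^{-\alpha}$ by a power of $n$. So one estimator can attain $\delta_n(F)$ uniformly in $F$ if and only if $s\le d$.

Part (i) uses the many-bumps argument of Korostelev (1993). Part (iii) hides information in many small steps with unknown positions. Compton and Valiant (2025) use a related device for location estimation.

**PROOF OF THEOREM 4.1.** We may give the estimator a Poisson number of observations with mean $2n$, at a cost of $\mathrm o(1)$ in probability. Fix a smooth $\phi$ supported in $(-1/2,1/2)^d$ with $0\le\phi\le1=\phi(0)$. By Taylor's theorem there is $c_1\in(0,1]$ such that any sum of disjointly supported bumps $c_1h^s\phi((\cdot-z_i)/h)$ belongs to $\mathcal G(s,L)$.

*Step 1. Proof of (i).* Put $t=\bar\delta_n(F)/2$. Then $t^{1+d/s}\bar S_F(t)\le\nu_n$ and $t\le M\nu_n^{s/(2s+d)}$. Choose $h\in[c_2t^{1/s}/2,c_2t^{1/s}]$ with $1/h$ an integer, where $c_2^d<d/(2s+d)$. In each of the $h^{-d}$ grid cubes, place a bump independently with probability $1/2$.

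For $0\le u\le t$, splitting the integral according to $y$ modulo $u$ gives

$$\int_{-L-2}^{L+2}\rho^2(F(y-u),F(y))\,dy\le t\bar S_F(t).$$

The squared Hellinger affinity between the two Poisson laws on one cube is thus at least $\exp\{-nh^dt\bar S_F(t)\}\ge n^{-c_2^d}$. The Bayes error in deciding whether that bump is present is at least a quarter of this number. The cubes are independent, so all decisions are correct with probability at most

$$\bigl(1-n^{-c_2^d}/4\bigr)^{h^{-d}}\to0 .$$

If $\operatorname{osc}(\check g-g)<c_1h^s/2$, the values $\check g(z_i)-\check g(0)$ decide every bump correctly. Since $h^s\asymp t$, (i) follows.

*Step 2. Proof of (ii).* For small $b$, put $k=\lceil b^{-\gamma}/6\rceil$ and $\omega=1/(2k)$. Let $F$ put mass $1/4$ on each side of $[-L-3,L+3]$, and mass $\omega$ in each window $(3jb,3jb+b)$, $j=0,\dots,k-1$. In each window the mass is either uniform or a single atom.

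If at least $k/3$ windows carry atoms, then $F\in\mathcal F_\gamma$. Indeed, for $t\le b$,

$$S_F(t)\ge(k/3)(\omega/2)^2\ge t^\gamma/96 .$$

For $b\le t\le1$, the interval $[0,3kb]\subset[0,1]$ has rise at least $1/4$ and splits into at most $7t^{-\gamma}$ pieces of length at most $t$. Hence $S_F(t)\ge t^\gamma/112$.

Now let every window carry an atom, and take $b=\nu_n^\alpha$. Then $\bar S_F(b)\le\omega/2\le Mb^\gamma$, and in case (ii) we have $b^{1+\gamma+d/s}=\nu_n$. So $\bar\delta_n(F)\ge b/M$, and (ii) follows from (i).

*Step 3. Proof of (iii).* Take $b=n^{-1/(1+2\gamma)}$, so that $n\omega^2b\le9$. Make $F$ random. Independently in each window, the mass is uniform with probability $1/2$, and is otherwise an atom at a uniformly distributed point. Then $F\in\mathcal F_\gamma$ with probability tending to one. The mean $F_*=\mathrm EF$ is the version with all windows uniform, and it is Lipschitz with constant $\omega/b$ on $[-L-3,L+3]$.

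Compare $g_0=0$ with $g_1=\delta\phi((\cdot-x)/h)$, where $h=c_3n^{-\alpha/s}$ and $\delta=c_1h^s$. Since $\gamma>d/s$, we have $\delta\le b$ for large $n$. Both mixture laws factor over the strips $\{3jb\le C\le3jb+2b\}$, and they agree elsewhere.

Fix a strip. Let $L_0$ and $L_1$ be the densities of the two mixtures on it with respect to the law $\mathrm P_*$ given by $(g_0,F_*)$. The uniform component gives $L_0\ge1/2$. On the strip define

$$\langle a,a'\rangle=2n\iint\frac{aa'\,p}{F_*(1-F_*)} .$$

If two success probabilities are $F_*+a$ and $F_*+a'$, the product of their Poisson likelihood ratios has $\mathrm P_*$-expectation $\exp\langle a,a'\rangle$.

Put $a=F(C)-F_*(C)$ and $D=F(C-g_1(X))-F(C)\le0$, and let primes refer to an independent copy of $F$. Write $y=\langle D,a'\rangle$, $y'=\langle a,D'\rangle$ and $z=\langle D,D'\rangle\ge0$. Then

$$\mathrm E_*(L_1-L_0)^2=\mathrm E\bigl[\mathrm e^{\langle a,a'\rangle}\{\mathrm e^{y+y'}(\mathrm e^z-1)+(\mathrm e^y-1)(\mathrm e^{y'}-1)\}\bigr]\le M\,\mathrm E(z+|yy'|).$$

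The inequality holds because $|a|,|D|\le\omega$, so all the exponents are $O(n\omega^2b)=O(1)$.

The function $D$ vanishes for $X$ outside a cube of volume $h^d$, and $\int|D|\,dC\le\omega\delta$. Hence $|y|,|y'|\le Mnh^d\omega^2\delta$. Also $|\mathrm ED|\le\omega\delta/b$, so

$$\mathrm Ez=\langle\mathrm ED,\mathrm ED\rangle\le Mnh^d\omega^2\delta^2/b .$$

Since $n\omega^2b\le9$, the same bound holds for $|yy'|$. The chi-square divergences $\mathrm E_*\{(L_1-L_0)^2/L_0\}$ of the $k$ strips therefore sum to at most

$$Mnb^{\gamma-1}h^{d+2s}=Mc_3^{d+2s}.$$

For small $c_3$, the two mixtures are within $1/4$ in total variation. Their values of $\theta$ differ by $\delta\asymp n^{-\alpha}$. Under one of them, any estimator errs by at least $\delta/2$ with probability at least $3/8$. Removing the event $F\notin\mathcal F_\gamma$ proves (iii). □

## 5. Technical proofs

**PROOF OF LEMMA 2.1.** No observation occurs in two pairs. Let $\pi$ and $\pi'$ be the success probabilities of $i$ and $i'$ in a pair with index $j$.

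(i) If $g$ violates (1.3), then

$$\pi\le F\bigl(j\eta+\sup_A(P-g)\bigr)\le F\bigl(j\eta+\inf_B(Q-g)\bigr)\le\pi' .$$

Condition also on which pairs are discordant. Then $W$ is fixed, and the nonzero differences $Y_i-Y_{i'}$ are independent signs with nonpositive means. Hoeffding's inequality gives $\mathrm P(\Gamma>\sqrt{2\lambda W})\le\exp(-\lambda)$.

(ii) By (2.4), $\pi\ge F_{j+1}\ge F_j\ge\pi'$. Hence $a=\mathrm E\Gamma\ge r\mu$. Since

$$\mathrm E(Y_i-Y_{i'})^2=(\pi-\pi')+2\pi'(1-\pi),$$

we have $\mathrm EW\le7a+2rv\le9Ha$. The terms of $\Gamma$ are bounded by 7 and have total variance at most $\mathrm EW$. The terms of $W$ lie in $[0,49]$ and have total variance at most $49\,\mathrm EW$. By Bernstein's inequality, with probability at least $1-2\exp(-\lambda)$,

$$\Gamma\ge a-\sqrt{18Ha\lambda}-10\lambda,\qquad W\le18Ha+60\lambda .$$

If $a\ge M_1H\lambda$ with $M_1$ large enough, these imply $\Gamma>\sqrt{2\lambda W}$. □

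**PROOF OF LEMMA 2.2.** By equivalence of norms, choose $k_0$ so that a polynomial of degree at most $\ell$ oscillates on each subcube by at most half of its maximum modulus on the whole cube. Put $c=\min_B\sup_Be$. Every subcube $A$ then satisfies $\inf_Ae\le c+\Delta$ and $\sup_Ae\ge c$.

On one of the large cubes, let the polynomial $\Pi$ be within $a$ of $e-c$. On a subcube containing a maximum point of $|\Pi|$, the polynomial has constant sign and modulus at least $\|\Pi\|_\infty/2$. Thus $\|\Pi\|_\infty/2-a\le\Delta$. It follows that $|e-c|\le2\Delta+3a$ throughout $D$. □

**PROOF OF LEMMA 3.1.** Suppose first that $F$ has no density on $O_a$. Some compact Lebesgue null set $E\subset O_a$ then has positive $F$-measure. Put $\chi_i(u)=\{1-i\operatorname{dist}(u,E)\}_+$. As $i\to\infty$, $\int\chi_i\,dF$ stays bounded away from zero, while $\int\chi_i^2F(1-F)/q_a\,du\to0$. So the infimum is zero.

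Otherwise, take a compact set $E\subset O_a\cap\{0<F<1\}$ and put

$$\chi=I_E\min\Bigl\{\frac{fq_a}{F(1-F)},\ i\Bigr\}.$$

Then $\int\chi^2F(1-F)/q_a\,du\le\int\chi f\,du$. After normalization, $\chi$ therefore gives a value of at most $1/\int\chi f\,du$. By monotone convergence, $\int\chi f\,du\to\mathcal I_a$ as $E$ and $i$ increase.

Finally, mollifications of $\chi$ are Lipschitz, have support in a fixed compact subset of $O_a$, and converge to $\chi$ boundedly and almost everywhere. Both integrals converge along them, which proves the lemma. □
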